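\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\step}[1]{\par\medskip\noindent\textsc{#1}\par\smallskip\noindent}

\begin{document}

\begin{center}
\LARGE\textsf{Absolute continuity and Poincar\'e inequalities for Gaussian mixtures on the Wiener space}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace*{.3in}

\begin{abstract}
A strongly positive density on an abstract Wiener space is the density of a mixture of translates of the Gaussian measure. We prove that every such mixture, with no moment assumption on its density, satisfies Cheeger and Poincar\'e inequalities once the mixing measure is replaced by a suitable equivalent one, arbitrarily close in total variation. If the translations are also contracted by any factor $\lambda<1$, Gaussian isoperimetric and logarithmic Sobolev inequalities hold. Conversely, a Poincar\'e inequality for the average of a mixture and the Gaussian measure forces every contracted mixture to be absolutely continuous. No change of the mixing measure is needed when the medians of the density under the components are bounded, and the Cheeger and Poincar\'e constants then have the optimal order in that bound. As an application, a log-correlated field in dimension $d$ with a logarithmic singularity of strength $\gamma$ at a uniform random point satisfies a Gaussian isoperimetric inequality for all $0<\gamma<\sqrt{2d}$, and no Poincar\'e inequality for $\gamma\geq\sqrt{2d}$.
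\end{abstract}

\bigskip
\noindent\textbf{Keywords:} Poincar\'e inequality, isoperimetry, abstract Wiener space, strong positivity, Gaussian multiplicative chaos.

\bigskip
\noindent\textbf{Mathematics Subject Classification (2020):} 60E15, 60H07, 60G30, 60G57.

\section{Introduction}

Let $(H,W,\mu)$ be an abstract Wiener space and $D$ the gradient along $H$. The \emph{Poincar\'e inequality}
\[
\Var_\mu(F)\leq\int_W\|DF\|_H^2\,d\mu
\]
is the weakest in a chain of dimension-free inequalities, which continues with the logarithmic Sobolev inequality of Gross \cite{G} and the Gaussian isoperimetric inequality. The classical extensions of these results concern log-concave densities; see Brascamp and Lieb \cite{BL}, Feyel and \"Ust\"unel \cite{FU} and the book \cite{BGL}.

Lanconelli \cite{L} considered instead the \emph{strongly positive} densities of Nualart and Zakai \cite{NZ}. These are the densities $\nu$, with respect to $\mu$, of random vectors $X+Z$, where $Z$ has law $\mu$ and $X$ is independent of $Z$. Under a regularity assumption which implies $\nu\in\mathcal L^3(W,\mu)$ he proved
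\begin{equation}\label{wick}
\int_WF^2\,\nu\,d\mu-\langle\langle F\diamond F,\nu\rangle\rangle\leq\int_W\|DF\|_H^2\,\nu\,d\mu,
\end{equation}
where $\diamond$ is the Wick product; see also \cite{DLS}. The left-hand side equals $E[\Var(F(X+Z)\mid X)]$. To obtain a spectral gap one must also control the variance between the components of the mixture.

Functional inequalities for the law of $X+Z$ were obtained in finite dimension by Zimmermann \cite{Z}, Wang and Wang \cite{WW} and Bardet, Gozlan, Malrieu and Zitt \cite{BGMZ}. Liehr \cite{Li} studied the Cheeger problem for Gaussian mixtures. Chen, Chewi and Niles-Weed \cite{CCN} proved dimension-free Poincar\'e and logarithmic Sobolev inequalities under the condition
\begin{equation}\label{ccn}
E\exp\{p\|X-X'\|_H^2\}<\infty\quad\text{for some }p>1,
\end{equation}
where $X'$ is an independent copy of $X$. The perturbation theory of Aida and Shigekawa \cite{AS} requires exponential integrability of $\|D\log\nu\|_H^2$.

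The main infinite dimensional examples are far from satisfying (\ref{ccn}). By a theorem of Shamov \cite{Sh}, the law of $X+Z$ is absolutely continuous exactly when an associated subcritical Gaussian multiplicative chaos exists, and $\nu$ is then its total mass. In Kahane's log-correlated case \cite{K} one has $\|X-X'\|_H=\infty$ almost surely, and $\nu$ loses each moment of order greater than one as the parameter approaches its critical value.

We show that absolute continuity itself is the source of the spectral gap. Let $\sigma$ be the law of $X$.

\begin{enumerate}
\item If $\sigma*\mu\ll\mu$, then $\sigma$ can be replaced by an equivalent measure, arbitrarily close in total variation, for which $X+Z$ satisfies Cheeger and Poincar\'e inequalities and $\lambda X+Z$ satisfies a Gaussian isoperimetric inequality for every $0<\lambda<1$ (Theorem \ref{all}). In general the first conclusion fails for $\lambda X+Z$ with $\lambda>1$, and the second fails for $\lambda=1$ (Proposition \ref{sharp}).
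\item If the median of $\nu(x+Z)$ is at most $L\geq2$ for $\sigma$-almost every $x$, no replacement is needed. The Cheeger constant is then at least $1/(61L)$ and the Poincar\'e constant is at most $CL/\sqrt{\log L}$. Both orders are optimal (Theorem \ref{main} and Proposition \ref{median}).
\item For an arbitrary $\sigma$, the critical value of $\gamma$ for absolute continuity of $\gamma X+Z$ equals the critical value for the Poincar\'e inequality, and for the Gaussian isoperimetric inequality, provided that one averages the mixture with $\mu$ and allows equivalent changes of $\sigma$ (Theorem \ref{converse}).
\item For a log-correlated field with a singularity at a uniform point, both inequalities hold, with no change of measure, exactly in the subcritical phase (Theorem \ref{gmc}).
\end{enumerate}

Our approach reads a set $A$ as a statistical test of $\mu$ against its translates. The isoperimetric inequality for each translate reduces the problem to the distribution of the power $\mu(A-x)$ under $\sigma$. After reweighting, absolute continuity says that a test of small size has power well above $1/2$ only for a small proportion of the points $x$. Strong positivity makes the likelihood ratio log-convex, and through Ehrhard's inequality this allows us to exchange power for size at the Gaussian rate. Together these facts give Gaussian tail bounds for the normal quantile of $\mu(A-X)$, as if $\|X\|_H$ had Gaussian tails, although this norm may be infinite.

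Section 2 collects the Gaussian facts that we use. Section 3 discusses strong positivity and proves the tail bounds. Section 4 contains the main theorems, the application to log-correlated fields and the example on sharpness.

\section{Framework}

We refer to Bogachev \cite{Bo} for Gaussian measures. The letters $c,C$ denote positive constants which may change from line to line. They are universal unless otherwise stated.

\subsection{Mixtures and functional inequalities}

The Banach space $W$ is separable, its Cameron--Martin space $H$ is dense in it, and $W^*\subset H$. We write $B_H$ for the closed unit ball of $H$. Throughout, $Z$ has law $\mu$ and $N$ is an independent standard normal variable. Let $\varphi$ and $\Phi$ be the density and distribution function of $N$, and set
\[
I=\varphi\circ\Phi^{-1},\qquad J(z)=\frac{\Phi(z)}{\varphi(z)}=\int_0^\infty e^{zv-v^2/2}\,dv .
\]
The function $J$ is increasing, $J(-z)\leq1/z$ for $z>0$, and $I(v)\leq v\sqrt{2\log(1/v)}$.

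For a Borel probability measure $\sigma$ on $W$ and $\lambda>0$, let $\sigma_\lambda$ be its image under $x\mapsto\lambda x$. For bounded Borel $F$ and $0<\lambda<1$ define, at every point of $W$,
\[
SF(x)=E[F(x+Z)],\qquad\Gamma(\lambda)F(w)=E[F(\lambda w+\sqrt{1-\lambda^2}\,Z)].
\]
Then
\begin{equation}\label{intertwine}
S(\Gamma(\lambda)F)(x)=SF(\lambda x).
\end{equation}

Let $\mathcal S$ be the class of functions $F(w)=f(\langle w,e_1\rangle,\dots,\langle w,e_n\rangle)$, where $f$ is bounded and Lipschitz and $e_1,\dots,e_n\in W^*$ are orthonormal in $H$. The gradient $DF=\sum_i\partial_if\,e_i$ is defined almost everywhere for each translate of $\mu$. A mixture $\rho=\sigma*\mu$ satisfies a \emph{Poincar\'e}, respectively \emph{logarithmic Sobolev}, inequality with constant $K$ if for all $F\in\mathcal S$
\[
\Var_\rho(F)\leq K\int\|DF\|_H^2\,d\rho,\quad\text{respectively}\quad\Ent_\rho(F^2)\leq2K\int\|DF\|_H^2\,d\rho .
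\]
For Borel $A$ the set $A+\varepsilon B_H$ is universally measurable, and we put
\[
\rho^+(A)=\liminf_{\varepsilon\downarrow0}\frac{\rho(A+\varepsilon B_H)-\rho(A)}{\varepsilon}.
\]
The \emph{Cheeger} and \emph{Gaussian isoperimetric} inequalities with constant $\kappa>0$ state, respectively, that for all Borel $A$
\[
\rho^+(A)\geq\kappa\min\{\rho(A),1-\rho(A)\},\qquad\rho^+(A)\geq\kappa I(\rho(A)).
\]
The latter passes to finite dimensional marginals. It therefore implies logarithmic Sobolev and Poincar\'e inequalities with constant $C\kappa^{-2}$; see \cite{BM} and \cite{BGL}.

\subsection{Gaussian inequalities}

The measure $\mu$ satisfies the logarithmic Sobolev inequality with $K=1$. If $\mu(A)\geq\Phi(a)$, then for $r\geq0$ and $h\in H$
\begin{align}
\mu(A+rB_H)&\geq\Phi(a+r),\label{iso}\\
\mu(A+h)&\geq\Phi(a-\|h\|_H).\label{shift}
\end{align}
The first bound is the isoperimetric inequality of Borell and Sudakov--Tsirelson. The second follows from the Cameron--Martin formula and the Neyman--Pearson lemma. We also need the zero-one law: a Borel set invariant under all rational linear combinations of an orthonormal basis of $H$ has measure $0$ or $1$.

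Ehrhard's inequality \cite{Eh} states that, for convex $A,B\subset\R^n$ of positive standard Gaussian measure and $0<\theta<1$,
\[
\Phi^{-1}(\mu(\theta A+(1-\theta)B))\geq\theta\,\Phi^{-1}(\mu(A))+(1-\theta)\Phi^{-1}(\mu(B)).
\]
Applied to the sublevel sets of a convex function $k:\R^n\to\R$, it shows that
\begin{equation}\label{ehrhard}
\psi(y)=\min\{a:\mu(k\leq a)\geq\Phi(y)\}\quad\text{is convex in }y .
\end{equation}
Here $\psi(N)$ has the law of $k$. In particular the median $\psi(0)$ does not exceed the mean. This use of Ehrhard's inequality goes back to Kwapie\'n \cite{Kw}; see also Paouris and Valettas \cite{PV}.

\section{Strongly positive densities and tests}

\begin{definition}
A probability density $\nu\in\mathcal L^1(W,\mu)$ is \emph{strongly positive} if $\nu\,d\mu=d(\sigma*\mu)$ for a Borel probability measure $\sigma$ on $W$, called the \emph{mixing measure}.
\end{definition}

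This agrees with the notion of \cite{NZ} and \cite{L}, which amounts to positive definiteness of $h\mapsto e^{\|h\|_H^2/2}\int e^{i\langle w,h\rangle}\nu\,d\mu$; see \cite[Remark 3.2]{DLS}. Such a function is the Fourier transform of a cylindrical measure $\sigma$. If a compact set $T$ carries mass $1-\varepsilon$ for both $\mu$ and $\nu\,d\mu$, each finite dimensional projection of $T-T$ carries mass at least $1-2\varepsilon$ for $\sigma$. Hence $\sigma$ extends to a Borel measure by Prokhorov's theorem. It need not be concentrated on $H$.

A \emph{test} is a Borel function $\chi:W\to[0,1]$. Its \emph{size} is $\int\chi\,d\mu$ and its \emph{power} at $x$ is $S\chi(x)$.

\begin{definition}
The \emph{testing constant} $\ell(\sigma)$ is the least $\ell$ such that
\begin{equation}\label{testing}
\int_W\Big(S\chi-\frac12\Big)_+d\sigma\leq\ell\int_W\chi\,d\mu\quad\text{for every test }\chi .
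\end{equation}
We set $\ell(\sigma)=\infty$ if there is no such number.
\end{definition}

Clearly $\ell$ is convex in $\sigma$. Applying (\ref{testing}) to $\Gamma(\lambda)\chi$ and using (\ref{intertwine}) gives
\begin{equation}\label{monotone}
\ell(\sigma_\lambda)\leq\ell(\sigma),\qquad0<\lambda<1 .
\end{equation}
The next two statements relate $\ell$ to absolute continuity.

\begin{lemma}\label{zeroone}
If $\sigma*\mu$ is not absolutely continuous with respect to $\mu$, there is a Borel set $A$ with $\mu(A)=0$ such that $S1_A$ takes only the values $0$ and $1$, and $\sigma(S1_A=1)>0$. In particular $\ell(\sigma)=\infty$.
\end{lemma}

\begin{proof}
Take a $\mu$-null Borel set charged by $\sigma*\mu$. Let $A$ be the union of its translates by the rational combinations of an orthonormal basis of $H$. Then $\mu(A)=0$ by the Cameron--Martin theorem, and the zero-one law applies to each set $A-x$.
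\end{proof}

\begin{proposition}\label{median}
Let $\nu$ be strongly positive with mixing measure $\sigma$. Fix a finite Borel version of $\nu$ and set
\[
m(x)=\min\Big\{a\geq1:\Prob(\nu(x+Z)\leq a)\geq\frac12\Big\}<\infty .
\]
Every probability measure $\sigma'$ with $d\sigma'\leq(L/m)\,d\sigma$ satisfies $\ell(\sigma')\leq L$. In particular $\ell(\sigma)\leq\|m\|_{\mathcal L^\infty(\sigma)}$.
\end{proposition}

\begin{proof}
The function $m$ is Borel by Fubini's theorem. Let $\chi$ be a test. For $\sigma$-almost every $x$ we have $\nu(x+Z)>0$ almost surely, and therefore
\[
\Big(S\chi(x)-\frac12\Big)_+\leq E\big[\chi(x+Z)1_{\{\nu(x+Z)\leq m(x)\}}\big]\leq m(x)\,E\Big[\frac{\chi(x+Z)}{\nu(x+Z)}\Big].
\]
The integral of the last expectation with respect to $\sigma$ is $\int_{\{\nu>0\}}\chi\,d\mu$.
\end{proof}

\begin{example}\label{novikov}
For $\sigma=\delta_h$ with $h\in H$ the density is a stochastic exponential and $m(h)=e^{\|h\|_H^2/2}$. Integrating (\ref{testing}) over $h$, we get for every $\sigma$ concentrated on $H$
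\[
\ell(\sigma)\leq\int_He^{\|h\|_H^2/2}\,d\sigma(h).
\]
By Jensen's inequality, (\ref{ccn}) implies $\ell(\sigma_{\sqrt2})<\infty$ after centering $X$. Thus all three parts of Theorem \ref{main} below apply to the Gaussian convolutions treated in \cite{CCN}.
\end{example}

\begin{example}\label{orbit}
Let $W=\R^n$ and let $\sigma$ be the invariant probability measure on an orbit of a closed subgroup of $O(n)$. This includes a submatrix, a clique or a matching planted uniformly in Gaussian noise. The density $\nu$ is invariant. Hence, for $x$ in the orbit, $\nu(x+Z)$ has the law of $\nu$ under $\rho=\sigma*\mu$. Since $\log\nu$ is convex, (\ref{ehrhard}) gives
\[
\ell(\sigma)\leq\max\{1,\operatorname{med}_\rho\nu\}\leq\exp\int\nu\log\nu\,d\mu .
\]
If a sequence of such mixtures is contiguous to the Gaussian measures, these medians are bounded, because $\mu(\nu\geq a)\leq1/a$. The constants in Theorem \ref{main} are then uniform along the sequence.
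\end{example}

The following exchange of power for size is the property of strongly positive densities on which the paper rests. The one dimensional Lipschitz bound in its proof is a case of Caffarelli's contraction theorem \cite{Ca}; we include a direct argument.

\begin{proposition}\label{exchange}
Let $g$ be strongly positive and $s,t\in\R$. Suppose that a test $\chi$ satisfies $\int\chi\,d\mu\leq\Phi(-t)$ and $\int\chi g\,d\mu\geq\Phi(s)$. Then for each $r\geq0$ there is a test $\chi'$ with
\[
\int\chi'\,d\mu=\Phi(-t-r),\qquad\int\chi'g\,d\mu\geq\Phi(s-r).
\]
\end{proposition}

\begin{proof}
Let $g^*:\R\to[0,\infty)$ be nondecreasing and such that $g^*(N)$ has the law of $g$ under $\mu$. We first show that $\psi=\log g^*$ is finite and convex.

Choose an orthonormal basis of $H$ in $W^*$. The conditional expectation of $g$ given the first $n$ coordinates is
\[
g_n(y)=\int_{\R^n}e^{\langle y,x\rangle-|x|^2/2}\,d\sigma^{(n)}(x),\qquad y\in\R^n,
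\]
where $\sigma^{(n)}$ is a marginal of the mixing measure of $g$. This function is finite, positive and, by H\"older's inequality, log-convex. Thus $g_n^*$ is log-convex by (\ref{ehrhard}). Martingale convergence gives $g_n^*\to g^*$ at the continuity points of $g^*$, so
\[
g^*(\theta y+(1-\theta)y')\leq g^*(y)^\theta g^*(y')^{1-\theta}
\]
whenever all three arguments are continuity points. If $g^*$ vanished somewhere, it would vanish everywhere, which is impossible. Hence $\psi$ is finite, monotone and convex on a dense set, and so it is convex on $\R$.

Put $p=e^\psi\varphi$ and $\beta(y)=\int_y^\infty p$. By the Neyman--Pearson lemma, $\beta(y)$ is the maximum of $\int\chi g\,d\mu$ over tests of size at most $\Phi(-y)$. It is attained by a test of exactly that size. It therefore suffices to prove that $b=\Phi^{-1}\circ\beta$ is $1$-Lipschitz, that is, $p(y)\leq\varphi(b(y))$.

Fix $y$. A supporting line of $\psi$ at $y$ gives a number $z$ with $p(y+v)\geq p(y)e^{zv-v^2/2}$ for all $v\in\R$. Integrating over $v>0$ and over $v<0$,
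\[
\Phi(b(y))\geq p(y)J(z),\qquad\Phi(-b(y))\geq p(y)J(-z).
\]
Since $J$ is increasing, the first inequality gives $p(y)\leq\varphi(b(y))$ if $z\geq b(y)$, and the second gives it if $z\leq b(y)$.
\end{proof}

We deduce two tail bounds for the power of a set. The first concerns high power.

\begin{lemma}\label{high}
Let $\ell(\sigma)\leq L$ and let $A$ be a Borel set with $\mu(A)\leq\Phi(-t)$, $t\in\R$. If $s\geq1$ and $s+t\geq2$, then
\[
\sigma\{x:\mu(A-x)\geq\Phi(s)\}\leq4L\,e^{-(s+t)^2/2}.
\]
\end{lemma}

\begin{proof}
Call the set on the left $B$ and assume $\sigma(B)>0$. By Lemma \ref{zeroone}, the mixture $\sigma(\,\cdot\mid B)*\mu$ has a density $g$, and $\int_Ag\,d\mu\geq\Phi(s)$. Put $u=s+t$ and $\varepsilon=1/u$. Proposition \ref{exchange} with $r=s-\varepsilon$ provides a test of size $\Phi(\varepsilon-u)$ whose average power on $B$ is at least $\Phi(\varepsilon)$. By (\ref{testing}),
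\[
\sigma(B)\Big(\Phi(\varepsilon)-\frac12\Big)\leq L\,\Phi(\varepsilon-u).
\]
Now $\Phi(\varepsilon)-\frac12\geq\varepsilon\varphi(\varepsilon)$. Since $u-\varepsilon\geq3u/4$,
\[
\Phi(\varepsilon-u)\leq\frac{\varphi(u-\varepsilon)}{u-\varepsilon}\leq\frac43\,\varepsilon\varphi(\varepsilon)\,e^{1-u^2/2}.
\]
The claim follows from $4e/3<4$.
\end{proof}

The second bound concerns low power against contracted translations. We smooth the test with $\Gamma(\lambda)$ and then take a level set. Nagda and Wein \cite{NW} use this device to amplify tests in Gaussian models.

\begin{lemma}\label{low}
Let $\ell(\sigma)\leq L$, $0<\lambda<1$ and $\mu(A)=\Phi(-t)$. If $0\leq s\leq(1-\lambda)t-5$, then
\[
\sigma\{x:\mu(A-\lambda x)\geq\Phi(-s)\}\leq4L\,\Phi\Big(-\frac{t-s-5}{\lambda}\Big).
\]
\end{lemma}

\begin{proof}
Put $\tau=\sqrt{1-\lambda^2}$ and $u=\tau\,\Phi^{-1}(\Gamma(\lambda)1_A)$, with values in $[-\infty,\infty]$. By (\ref{shift}) and (\ref{intertwine}),
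\begin{equation}\label{u}
u(w+h)\geq u(w)-\lambda\|h\|_H,\qquad\mu(A-\lambda x)=\Prob(u(x+Z)+\tau N\geq0).
\end{equation}
Let $V=\{u\geq-s-2\}$, and suppose $\mu(A-\lambda x)\geq\Phi(-s)$. As $\lambda^2+\tau^2=1$, inequality (\ref{iso}) on $W\times\R$ gives
\[
\Prob(u(x+Z)+\tau N<-s-2)\leq\Phi(-2).
\]
Restricting to $N\leq0$ shows that $\mu(V-x)\geq1-2\Phi(-2)\geq3/4$. By (\ref{testing}), the set of such $x$ has measure at most $4L\mu(V)$.

It remains to show that $\mu(V)<\Phi(-a)$, where $a=(t-s-5)/\lambda$. Suppose not. Put $y=t-3>0$ and
\[
r=a-\lambda y=\frac{\tau^2y-s-2}{\lambda}.
\]
The assumption on $s$ gives $r\geq0$. On $V+rB_H$ we have $u\geq-\tau^2y$, so $\mu(u\geq-\tau^2y)\geq\Phi(-\lambda y)$ by (\ref{iso}). We now use (\ref{u}) at $x=0$ and the bound $\Phi(-z)\geq\varphi(z+1)$ for $z\geq0$:
\[
\frac12e^{-(y+3)^2/2}\geq\Phi(-t)\geq\Phi(-\lambda y)\Phi(-\tau y)\geq\frac1{2\pi}e^{-(y+\sqrt2)^2/2}.
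\]
This is impossible, because $(y+3)^2-(y+\sqrt2)^2\geq7$ and $e^{7/2}>\pi$.
\end{proof}

\section{Main results}

\begin{theorem}\label{main}
Let $\sigma$ be a Borel probability measure on $W$ with $\ell(\sigma)\leq L$, where $2\leq L<\infty$, and let $\rho=\sigma*\mu$.
\begin{enumerate}
\item[(i)] For every Borel set $A$,
\[
\rho^+(A)\geq\frac1{61L}\min\{\rho(A),1-\rho(A)\}.
\]
\item[(ii)] For every $F\in\mathcal S$,
\[
\Var_\rho(F)\leq\frac{CL}{\sqrt{\log L}}\int_W\|DF\|_H^2\,d\rho .
\]
\item[(iii)] For $0<\lambda<1$ the measure $\sigma_\lambda*\mu$ satisfies the Gaussian isoperimetric inequality with constant
\[
\kappa=\frac{c\,(1-\lambda)}{L\sqrt{\log L}},
\]
and hence a logarithmic Sobolev inequality.
\end{enumerate}
\end{theorem}

Mixtures of two Gaussians on the line explain the form of these bounds. Let $\sigma=\frac12(\delta_{-a}+\delta_a)$ with $a$ large. By Example \ref{novikov} we may take $L=e^{a^2/2}$. The half-line $[0,\infty)$ has measure $1/2$ and boundary measure $\varphi(a)=(2\pi)^{-1/2}/L$. The function $y\mapsto ay$, truncated to $[-1,1]$, has variance at least $c$ and energy at most $4a\varphi(a)$. So (i) and (ii) have the optimal order in $L$.

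Next let $\sigma=(1-p)\delta_0+p\delta_a$ with $p=e^{-a^2/2}$, so that $\ell(\sigma)\leq2$, and put $y=a(1+\lambda^2)/(2\lambda)$. Under $\sigma_\lambda*\mu$, the half-line $[y,\infty)$ has boundary measure at most $2\varphi(y)$. Its measure tends to zero and is at least $(1-o(1))\varphi(y)/(y-\lambda a)$ as $a\to\infty$. This forces $\kappa\leq(2+o(1))(1-\lambda^2)/(1+\lambda^2)$. Thus the factor $1-\lambda$ in (iii) has the optimal order. We do not claim this for the dependence on $L$ in (iii).

\begin{proof}
Set $R=\sqrt{2\log(16L)}$, so that $R>5/2$ and $4Le^{-R^2/2}=1/4$. By Lemma \ref{zeroone}, $\rho\ll\mu$. For a Borel set $A$ with $\mu(A)=\Phi(-t)$, $0\leq t<\infty$, put
\[
f(x)=\Phi^{-1}(\mu(A-x))\in[-\infty,\infty].
\]
Lemma \ref{high}, applied to $A$ with $s=R$ and to $W\setminus A$ with $s=t+R$, gives
\begin{equation}\label{tails}
\sigma(f\geq R)\leq4Le^{-(t+R)^2/2}\leq\frac14,\qquad\sigma(f\leq-t-R)\leq\frac14 .
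\end{equation}

\step{Cheeger inequality}
By (\ref{iso}) and Fatou's lemma, every Borel set $A$ satisfies
\[
\rho^+(A)\geq P:=\int_WI(\mu(A-x))\,d\sigma(x).
\]
The quantity $P$ is the same for $A$ and its complement. In bounding it from below we may thus assume $\mu(A)\leq1/2$. We may also assume $\mu(A)>0$, since otherwise $\rho(A)=0$. By (\ref{tails}), $|f|\leq t+R$ on a set of measure at least $1/2$. Hence
\begin{equation}\label{bulk}
P=\int\varphi(f)\,d\sigma\geq\frac12\varphi(t+R),\qquad\rho(A)=\int\Phi(f)\,d\sigma\geq\frac12\Phi(-t-R).
\end{equation}
Since $J$ is increasing, for every $z\in\R$
\begin{equation}\label{split}
\rho(A)\leq J(z)P+\sigma(f\geq z).
\end{equation}
Take $z=R$. We have $J(R)\leq16\sqrt{2\pi}\,L$, while $\sigma(f\geq R)\leq8\sqrt{2\pi}\,LP$ by (\ref{tails}) and (\ref{bulk}). Therefore
\begin{equation}\label{cheeger}
\rho(A)\leq24\sqrt{2\pi}\,LP\leq61LP,
\end{equation}
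which proves (i).

\step{Poincar\'e inequality}
Part (i) already gives a constant of order $L^2$. To reach the optimal order we use the capacity method, as in \cite{BR}. Write
\[
e(x)=E\|DF(x+Z)\|_H^2,\qquad\mathcal D(F)=\int e\,d\sigma=\int\|DF\|_H^2\,d\rho .
\]
Suppose that one of the events $\{F(x+Z)\leq a\}$, $\{F(x+Z)\geq a+\frac14\}$ has probability at least $1/2$, and that the other has probability at least $p>0$. Then
\begin{equation}\label{cap}
32\,e(x)\geq\Theta(p):=p\log\Big(1+\frac1{2p}\Big).
\end{equation}
Indeed, $\Theta$ is increasing, so we may assume that the second probability equals $p$. Let $G$ be the truncated affine function of $F(x+Z)$ which is $0$ on the first event and $1$ on the second. The Gaussian logarithmic Sobolev inequality gives $\Ent(G^2)\leq32e(x)$. On the other hand, $\Ent(G^2)\geq E[G^2Y]$ whenever $Ee^Y\leq1$. Taking $Y=-\infty$ on the first event, $Y=\log(1+\frac1{2p})$ on the second and $Y=0$ elsewhere gives (\ref{cap}). Note that $\Theta(p)\geq p\log2$ for $p\leq1/2$, and that $\Theta(\Phi(-y))\geq c\,ye^{-y^2/2}$ for $y\geq1$.

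We claim that, for $F\in\mathcal S$ with $0\leq F\leq1$ and $\mu(F=0)\geq1/2$,
\begin{equation}\label{claim}
\rho(F=1)\leq C\frac LR\,\mathcal D(F).
\end{equation}
Let $M(x)$ be the smallest median of $F(x+Z)$. Lemma \ref{high}, applied to $\{F>0\}$ with $t=0$ and $s=R$, shows that $\Prob(F(x+Z)=0)\geq\Phi(-R)$ on a set of $\sigma$-measure at least $3/4$. If $\sigma(M>1/4)\geq1/2$, then (\ref{cap}) gives $e\geq cR/L$ on a set of measure at least $1/4$, and (\ref{claim}) follows.

So assume $\sigma(M\leq1/4)\geq1/2$, and let $A=\{F\geq1/2\}$. If $\mu(A)=0$ there is nothing to prove. Otherwise define $t$ and $f$ as above. By (\ref{tails}), the set where $M\leq1/4$ and $f>-t-R$ has measure at least $1/4$. Thus (\ref{cap}) gives $\mathcal D(F)\geq c(t+R)e^{-(t+R)^2/2}$. Using (\ref{tails}) again,
\[
\sigma(f\geq R)\leq C\frac LR\,\mathcal D(F).
\]
Now let $f(x)<R$. If $M(x)\geq3/4$, then (\ref{cap}) with $a=1/2$ and $p=\Phi(-R)$ gives $e(x)\geq cR/L$. If $M(x)<3/4$, then (\ref{cap}) with $a=3/4$ gives $\Prob(F(x+Z)=1)\leq Ce(x)$. In both cases
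\[
\Prob(F(x+Z)=1)\leq C\frac LR\,e(x).
\]
Integrating over $\{f<R\}$ and adding $\sigma(f\geq R)$ proves (\ref{claim}).

For general $F\in\mathcal S$, subtract a median of $F$ under $\mu$ and apply (\ref{claim}) to $\min\{1,(2^{-k}F-1)_+\}$, $k\in\mathbb Z$. This yields
\[
\int F_+^2\,d\rho\leq\sum_k4^{k+2}\rho(F\geq2^{k+1})\leq C\frac LR\sum_k\int_{\{2^k<F<2^{k+1}\}}\|DF\|_H^2\,d\rho .
\]
The same bound for $-F$ completes the proof of (ii).

\step{Gaussian isoperimetric inequality}
By (\ref{monotone}), the first part of the proof applies to $\sigma_\lambda$. Let $\rho$ and $P$ now refer to this mixing measure. Since $I(v)=I(1-v)$, we may again assume $\mu(A)=\Phi(-t)$ with $0\leq t<\infty$. The second bound in (\ref{bulk}) gives
\begin{equation}\label{profile}
I(\rho(A))\leq C(t+R)\rho(A).
\end{equation}
If $(1-\lambda)t\leq8R$, then (\ref{cheeger}) and (\ref{profile}) give $I(\rho(A))\leq CLRP/(1-\lambda)$, as required.

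Otherwise put $s=(1-\lambda)t/2>4R$. Then $s\leq(1-\lambda)t-5$ and
\[
\frac{t-s-5}{\lambda}=t+\frac{s-5}{\lambda}\geq t+2R .
\]
Lemma \ref{low} and (\ref{bulk}) yield
\[
\sigma_\lambda(f\geq-s)\leq4L\,\Phi(-t-2R)\leq4Le^{-R^2/2}\,\frac{\varphi(t+R)}t\leq\frac P{2t}.
\]
By (\ref{split}) with $z=-s$,
\[
\rho(A)\leq\frac Ps+\frac P{2t}\leq\frac{3P}{(1-\lambda)t}.
\]
Since $t\geq R$, (\ref{profile}) gives $I(\rho(A))\leq CP/(1-\lambda)$. This proves (iii).
\end{proof}

Together with Proposition \ref{median}, the theorem applies to every strongly positive density after reweighting.

\begin{theorem}\label{all}
Let $\sigma*\mu\ll\mu$ and $\varepsilon>0$. There is a probability measure $\sigma'$, equivalent to $\sigma$ and within $\varepsilon$ of it in total variation, with $\ell(\sigma')<\infty$. Consequently $\sigma'*\mu$ satisfies Cheeger and Poincar\'e inequalities, and for every $0<\lambda<1$ the measure $\sigma'_\lambda*\mu$ satisfies Gaussian isoperimetric and logarithmic Sobolev inequalities. These inequalities also hold with $\sigma'=\sigma(\,\cdot\mid T)$ for a suitable Borel set $T$ with $\sigma(T)>1-\varepsilon$.
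\end{theorem}

\begin{proof}
Let $m$ be as in Proposition \ref{median}. The weights $\min\{1,k/m\}$ and $1_{\{m\leq k\}}$ are at most $k/m$ and increase to $1$ as $k\to\infty$. For large $k$, multiply $\sigma$ by either weight and normalize. Proposition \ref{median} gives $\ell(\sigma')\leq2k$, and Theorem \ref{main} applies.
\end{proof}

\begin{remark}
Some change of $\sigma$ is unavoidable. On the line every mixture is absolutely continuous, whereas a Poincar\'e inequality forces an exponential moment.
\end{remark}

\begin{remark}
Consider the directed polymer on $\mathbb Z^d$ in an independent Gaussian environment. Throughout weak disorder its normalized partition function converges in $\mathcal L^1$ \cite[Proposition 3.1]{CY}. The limit is the density of the environment shifted by the inverse temperature along an independent random walk path. By Theorem \ref{all}, the law of this shifted environment has a spectral gap after conditioning the path on an event of probability arbitrarily close to one.
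\end{remark}

\begin{remark}
The closability of $D$ in $\mathcal L^2(\rho)$, left open in \cite{L}, holds for every mixture $\rho$. If $F_n\to0$ and $DF_n\to V$ in $\mathcal L^2(\rho)$, then along a subsequence the same is true under $\delta_x*\mu$ for $\sigma$-almost every $x$. Gaussian closability gives $V=0$. Our Poincar\'e and logarithmic Sobolev inequalities therefore extend to the Sobolev space obtained by closing $\mathcal S$.
\end{remark}

We turn to the converse. A translate of $\mu$ by a vector outside $H$ is singular and still has a spectral gap, so the mixture has to be tied to $\mu$. Averaging with $\mu$ is enough.

\begin{theorem}\label{converse}
Let $\sigma$ be any Borel probability measure on $W$. If $\frac12(\mu+\sigma*\mu)$ satisfies a Poincar\'e inequality, then $\sigma_\lambda*\mu\ll\mu$ for every $0<\lambda<1$. Moreover, for $0<\gamma_0\leq\infty$ the following are equivalent.
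\begin{enumerate}
\item[(a)] For every $0<\gamma<\gamma_0$, $\sigma_\gamma*\mu\ll\mu$.
\item[(b)] For every $0<\gamma<\gamma_0$ there is a probability measure $\sigma'$ equivalent to $\sigma$ such that $\frac12(\mu+\sigma'_\gamma*\mu)$ satisfies a Gaussian isoperimetric inequality.
\item[(c)] Statement (b) holds with the Poincar\'e inequality in place of the Gaussian isoperimetric inequality.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\sigma_\lambda*\mu$ is not absolutely continuous, and let $A$ be given by Lemma \ref{zeroone} for $\sigma_\lambda$. Let $X$ have law $\frac12(\delta_0+\sigma)$ and be independent of $Z$. The variable $Y=\mu(A-\lambda X)$ takes only the values $0$ and $1$, each with positive probability, and $Y=1_A(\lambda X+Z)$ almost surely.

Choose tests $\chi_n\in\mathcal S$ with $E|\chi_n(\lambda X+Z)-Y|\to0$, and put $F_n=\Gamma(\lambda)\chi_n\in\mathcal S$. By Jensen's inequality, $E|F_n(X+Z)-Y|\to0$. Gaussian integration by parts and the Cauchy--Schwarz inequality give
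\[
\|DF_n\|_H^2\leq\frac{\lambda^2}{1-\lambda^2}\big(\Gamma(\lambda)(\chi_n^2)-F_n^2\big)\leq\frac{\lambda^2}{1-\lambda^2}F_n(1-F_n).
\]
Under the law of $X+Z$, the energy of $F_n$ thus tends to zero, while its variance tends to $\Var(Y)>0$. This proves the first assertion.

Absolute continuity of a mixture depends only on the equivalence class of its mixing measure. Hence the first assertion shows that (c) implies (a). We know that (b) implies (c). Finally assume (a) and take $\gamma<\gamma'<\gamma_0$. Theorem \ref{all} provides $\sigma'$ equivalent to $\sigma$ with $\ell(\sigma'_{\gamma'})<\infty$. By convexity, $\ell(\frac12(\delta_0+\sigma'_{\gamma'}))<\infty$. Theorem \ref{main}(iii) with $\lambda=\gamma/\gamma'$ gives (b).
\end{proof}

By \cite[Theorem 17]{Sh}, statement (a) is the existence of the associated subcritical Gaussian multiplicative chaos at all parameters below $\gamma_0$. Theorem \ref{converse} thus characterizes the critical parameter by a spectral gap, with no assumption on the form of the covariance. It does not decide whether the chaos exists at the critical parameter itself.

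\subsection{Log-correlated fields}

Let $O\subset\R^d$ be bounded and open, and let
\[
K(y,z)=\log\frac1{|y-z|}+g(y,z)
\]
be a positive semi-definite kernel on $O$, with $g$ continuous on $\overline O\times\overline O$. Let $\mu$ be the law of the centered Gaussian field with covariance $K$, extended by zero. We take for $W$ its support in the Sobolev space of order $-d$ on $\R^d$. Let $\zeta$ be uniform on a closed cube $Q\subset O$ and independent of $Z$. Denote by $\rho_\gamma$ the law of
\[
Z+\gamma K(\zeta,\cdot).
\]
Constants in this subsection may depend on all these data.

\begin{theorem}\label{gmc}
If $0<\gamma<\sqrt{2d}$, then $\rho_\gamma$ satisfies Gaussian isoperimetric, logarithmic Sobolev and Poincar\'e inequalities. If $\gamma\geq\sqrt{2d}$, it satisfies none of them.
\end{theorem}

The density of $\rho_\gamma$ is not square integrable for $\sqrt d\leq\gamma<\sqrt{2d}$, so this range lies outside the class for which (\ref{wick}) was proved.

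\begin{proof}
Fix a smooth mollifier with small enough support. For $n\geq0$ and $y\in Q$, let $w_n(y)$ be the mollification of $w$ at scale $e^{-n}$. The functional $w\mapsto w_n(z)$ is represented by a vector of $H$, which converges to $K(z,\cdot)$ in $\mathcal L^2(O)$. In particular $K(z,\cdot)\in W$. We use the standard estimates, uniform in $y,z\in Q$ and $0\leq k\leq n$,
\begin{equation}\label{cov}
\begin{split}
E[Z_n(y)Z_k(z)]&=-\log\max\{|y-z|,e^{-k}\}+O(1),\\
(K(z,\cdot))_n(y)&=-\log\max\{|y-z|,e^{-n}\}+O(1).
\end{split}
\end{equation}

\step{The case $\gamma<\sqrt{2d}$}
By Theorem \ref{main}(iii), applied at a slightly larger parameter, it suffices to show that the testing constant is finite for every such $\gamma$. Put
\[
\nu_n(w)=\frac1{|Q|}\int_Q\exp\Big\{\gamma w_n(y)-\frac{\gamma^2}2E[Z_n(y)^2]\Big\}\,dy .
\]
By the Cameron--Martin formula, $\nu_n\,d\mu$ converges weakly to $\rho_\gamma$. For $\gamma<\sqrt{2d}$ the sequence $\nu_n$ converges in $\mathcal L^1(W,\mu)$; see \cite{Be} and \cite{Sh}. Its limit $\nu$ is therefore the density of $\rho_\gamma$.

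We bound its medians by the usual fractional moment argument. Fix $z\in Q$ and $0<q<1$ with $(1+q)\gamma^2<2d$. Let $Q_0=Q$ and $Q_k=\{y\in Q:|y-z|\leq e^{-k}\}$ for $k\geq1$. Let $M_k$ be the part of the integral $\nu_n(Z)$ taken over $Q_k$. By (\ref{cov}),
\[
\nu_n(Z+\gamma K(z,\cdot))\leq C\sum_{k=0}^ne^{\gamma^2k}M_k .
\]
The variance of $Y=Z_k(z)$ and its covariance with $Z_n(y)$, $y\in Q_k$, are both $k+O(1)$. H\"older's inequality gives
\[
E[M_k^q]\leq\big(E[M_ke^{-(1-q)\gamma Y}]\big)^q\big(E[e^{q\gamma Y}]\big)^{1-q}\leq Ce^{-qk(d+(1-q)\gamma^2/2)}.
\]
By subadditivity of $v\mapsto v^q$, uniformly in $n$ and $z$,
\[
E[\nu_n(Z+\gamma K(z,\cdot))^q]\leq C\sum_{k\geq0}e^{-qk(d-(1+q)\gamma^2/2)}<\infty .
\]
A subsequence of $\nu_n$ converges to $\nu$ almost surely under $\mu$, hence under $\rho_\gamma$. By Fatou's lemma the same bound holds for $\nu$ and almost every $z$. The medians are therefore essentially bounded, and Proposition \ref{median} applies.

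\step{The case $\gamma\geq\sqrt{2d}$}
Take disjoint closed cubes $Q',Q''\subset Q$, and let $\mathcal N_k\subset Q'$ be an $e^{-k}$-net with at most $Ce^{dk}$ points. The cylindrical Lipschitz functions
\[
F_n(w)=\max_{1\leq k\leq n}\ \max_{y\in\mathcal N_k}\frac{w_k(y)-\sqrt{2d}\,k}{\sqrt k}
\]
satisfy $\|DF_n\|_H\leq C$ and increase to a limit $F_\infty$. Since
\[
\Prob\big(Z_k(y)>\sqrt{2d}\,k+\sqrt k\big)\leq Ce^{-dk-\sqrt{2dk}},
\]
the Borel--Cantelli lemma gives $F_\infty(Z)<\infty$ almost surely. By (\ref{cov}), the same holds for $F_\infty(Z+\gamma K(z,\cdot))$ when $z\in Q''$.

For $z\in Q'$ choose $y_k\in\mathcal N_k$ within $e^{-k}$ of $z$, and put $\xi_k=Z_k(y_k)/\sqrt k$. Then
\[
F_\infty(Z+\gamma K(z,\cdot))\geq\sup_k\xi_k-C .
\]
By (\ref{cov}), $E[\xi_k^2]\to1$, and $E[\xi_j\xi_k]\to0$ as $k\to\infty$ for fixed $j$. Sudakov's minoration and Gaussian concentration imply $\sup_k\xi_k=\infty$ almost surely.

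Under $\rho_\gamma$ the function $F_\infty$ is thus finite with positive probability and infinite with positive probability. Hence $\Var_{\rho_\gamma}(F_n)\to\infty$. Truncations of the $F_n$ then contradict any Poincar\'e inequality.
\end{proof}

\subsection{Sharpness of the threshold}

Neither range of dilations in Theorem \ref{all} can be enlarged. The example is a sparse random translation, of a kind close to those studied by Sato and Tamashiro \cite{ST}.

\begin{proposition}\label{sharp}
There are an abstract Wiener space and a measure $\sigma$ with $\sigma*\mu\ll\mu$ such that, for every probability measure $\sigma'\ll\sigma$, the mixture $\sigma'*\mu$ satisfies no logarithmic Sobolev inequality, and $\sigma'_\lambda*\mu$ satisfies no Poincar\'e inequality for any $\lambda>1$.
\end{proposition}

\begin{proof}
Let $a_n=n^2$ and $d_n=\lceil\exp(a_n^2/2+2na_n)\rceil$. Let $H$ have the orthonormal basis $e_{n,i}$, $n\geq1$, $1\leq i\leq d_n$. Let $W$ be the corresponding weighted $\ell^2$ space, with weights $2^{-n}/d_n$. Take for $\sigma$ the law of $\sum_na_ne_{n,U_n}$, where the $U_n$ are independent and uniform on $\{1,\dots,d_n\}$.

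The density of the $n$-th block is $\nu_n=d_n^{-1}\sum_i\exp(a_nw_{n,i}-a_n^2/2)$. Split each term according to whether $w_{n,i}\leq a_n+n$, and bound the variance of the first part. This gives
\[
\int|\nu_n-1|\,d\mu\leq e^{-na_n/2}+2\Phi(-n).
\]
These bounds are summable, so $\prod_n\nu_n$ converges in $\mathcal L^1$ and $\sigma*\mu\ll\mu$.

Let $\sigma'\ll\sigma$. Its density can be approximated in $\mathcal L^1(\sigma)$ by functions of finitely many $U_j$. So the total variation distance between the law of $U_n$ under $\sigma'$ and the uniform law tends to zero. For large $n$ there is thus an index $i$ with $p:=\sigma'(U_n=i)\in[1/(2d_n),2/d_n]$. Under $\sigma'_\lambda*\mu$ the coordinate $\xi=w_{n,i}$ has density
\[
(1-p)\varphi(\,\cdot\,)+p\,\varphi(\,\cdot-\lambda a_n).
\]

Let $\lambda=1$ and $y=a_n+2n$. Both $v=\Prob(\xi>y)$ and $\Prob(\xi>y+1/n)$ are comparable to $p\,\Phi(-2n)$. The function $F=\min\{1,n(\xi-y)_+\}$ has energy at most $n^2v$. By Jensen's inequality,
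\[
\Ent(F^2)\geq E[F^2]\log(1/v)\geq c\,n^4v .
\]
Letting $n\to\infty$ rules out a logarithmic Sobolev inequality.

Let $\lambda>1$ and $y=(1+\lambda)a_n/2$. The function $F=\min\{1,(\xi-y)_+\}$ has variance $(1+o(1))p$. Its energy is at most $\Phi(-y)+p\,\Phi(y+1-\lambda a_n)=o(p)$. This rules out a Poincar\'e inequality.
\end{proof}

\end{document}
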